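\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\allowdisplaybreaks

\begin{document}

\title{Minimax Training Time and Client Admission for Federated Learning over Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL) over a wireless network, clients with poor channels are slow or unreachable, yet their data belong to the objective. We determine how long training must take in such a network. Consider smooth non-convex losses with Polyak--{\L}ojasiewicz condition number $\kappa$ and gradient diversity $1<\lambda\le2$, held by a large population of clients with arbitrary latencies. Up to absolute constants, the minimax time to reduce the loss gap from $\Delta$ to $\epsilon$ is
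\[
\kappa\,\ln\frac{\Delta}{\epsilon}\ \min_{m:\,Q_m>1-1/\lambda}\ \frac{\bar\tau_m}{\ln\frac{\lambda Q_m}{\lambda-1}},
\]
where $Q_m$ and $\bar\tau_m$ are the data share and the mean latency of the $m$ fastest clients. The lower bound covers randomized asynchronous protocols with unrestricted messages and free local computation. It is attained by admitting the fastest clients and serving one at a time. In particular, if a share $\gamma$ of the data is in outage, training is possible exactly when $\gamma\lambda<1$, and the formula gives the slowdown near this threshold. For larger $\lambda$ the threshold remains exact, and our bounds differ by a factor of order $\lambda^2$.
\end{abstract}

\begin{IEEEkeywords}
Federated learning, Network scheduling, Gradient diversity, Convergence analysis, Minimax lower bound
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{F}{ederated} learning trains a model on data that stay on the clients \cite{mcmahan}. Over a wireless network, the time to hear from a client varies by orders of magnitude across a cell, and some clients cannot be heard at all. Waiting for everyone is slow. Ignoring the slow clients changes the function being minimized.

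Wan \emph{et al.} \cite{wan} asked how a network should be designed in view of this coupling between communication and training. They assume smoothness and the Polyak--{\L}ojasiewicz (PL) condition, and they measure non-i.i.d.\ data by the gradient diversity $\lambda$. From a convergence estimate for federated averaging they choose the number $K$ of active clients, the number $E_l$ of local epochs and the bandwidth shares. Their procedure first removes clients with very bad channels, without a rule for how many.

Optimizing an estimate for one algorithm does not show what the network allows. An asynchronous method might use fast clients for most steps and slow ones for corrections. Slow clients might make up for their latency by long local computations. A design can be called optimal only against a lower bound that covers such possibilities. This paper proves such a bound for arbitrary latency profiles, together with a matching design.

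\subsection{Related works}

Gradient diversity was introduced in \cite{yin}. Convergence guarantees for local methods under this or related conditions appear in \cite{haddadpour,scaffold}. Joint designs of learning and communication include \cite{wan,chen,luo}, and client selection by deadline was proposed in \cite{nishio}. These works optimize particular schemes. The closest results on missing clients are \cite{su}, which treats adversarial dropout that is small relative to the dissimilarity, and \cite{allouah}, which relates heterogeneity to the Byzantine breakdown point. Their lower bounds concern attainable accuracy and not time.

On the converse side, $\Omega(\kappa\ln(1/\epsilon))$ gradient evaluations are needed under the PL condition \cite{yue}. Finite-sum and decentralized versions are in \cite{bai}, and a stochastic one is in \cite{masiha}. Optimal time complexities for workers of different speeds were found in \cite{tyurin}, with identical or arbitrarily different losses. None of these bounds depends on $\lambda$. The non-convex round bounds of \cite{patel} include additive heterogeneity but no latency profile. Minimax rates under interpolation were recently obtained for convex objectives in \cite{novoselov}, which lists the PL case as open.

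Our proof uses hidden chains with random directions \cite{carmon,woodworth}, geometrically shrinking links \cite{yue}, and the division of a chain between two groups of machines \cite{arjevani}. It also uses the smoothing of a maximum \cite{nesterov} and the level sets of isotonic regression \cite{barlow}.

\subsection{Contributions}

\begin{enumerate}
\item We characterize the minimax training time under bounded gradient diversity. For $\lambda\le2$ the bounds match up to absolute constants, with no logarithmic gap and no regularity assumption on the latency distribution. To our knowledge, no such characterization was known.
\item The converse rests on a new chain that different clients see at different resolutions. The progress that a reply can carry is proportional to its latency. The construction uses the diversity budget without losing a constant factor, which is needed near the outage threshold.
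\item We derive order-optimal rules for admission, local epochs and bandwidth, including for the joint time and energy cost of communication.
\end{enumerate}

\section{System model and Problem formulation}

\subsection{Federated learning process}

There are $N$ clients with losses $f_j:\mathbb R^d\to\mathbb R$ and data shares $q_j>0$, where $\sum_jq_j=1$. The global loss is $f=\sum_jq_jf_j$, with minimum $f^*$. Training starts at $0$, and $f(0)-f^*\le\Delta$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Network model}

Client $j$ has a round-trip latency $\tau_j\in(0,\infty]$, and $\tau_1\le\dots\le\tau_N$. The value $\infty$ means outage. At any time, the server may send a \emph{job} to any number of clients, including those with outstanding jobs. The client then queries $(f_j,\nabla f_j)$ at adaptively chosen points, using its memory of earlier jobs if it wishes. Its reply reaches the server $\tau_j$ after the job was sent.

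Messages are unrestricted, randomization is allowed, and local computation takes no time. Clients communicate only through the server. We require only that the number of jobs and queries within a given time be $e^{o(d)}$ as $d\to\infty$. Any scheme of this kind is called a \emph{protocol}.

\subsection{Problem formulation}

Let $T_\epsilon$ be the infimum of the times $t$ for which some protocol, in every dimension and for all losses satisfying the conditions of Section~\ref{prep}, outputs by time $t$ a model $\hat x$ with
\[
\Pr\{f(\hat x)-f^*\le\epsilon\}\ge3/4 .
\]
The protocol may know all parameters. The problem is to determine $T_\epsilon$.

\section{FL Convergence Analysis}

\subsection{Preparations}\label{prep}

\begin{assumption}\label{smooth}
Each $f_j$ is $L$-smooth, that is, $\nabla f_j$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[PL condition \cite{karimi}]\label{pl}
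For all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$. We write $\kappa=L/\mu$.
\end{assumption}

\begin{definition}[\cite{yin,haddadpour,wan}]\label{div}
The losses have gradient diversity at most $\lambda>1$ if
\[
\sum_jq_j\|\nabla f_j(x)\|^2\le\lambda\|\nabla f(x)\|^2\quad\text{for all }x.
\]
\end{definition}

Put $\theta=1-1/\lambda$. For each $m$ with $\tau_m<\infty$, define
\begin{equation}\label{speed}
Q_m=\sum_{j\le m}q_j,\qquad
\bar\tau_m=\frac1{Q_m}\sum_{j\le m}q_j\tau_j,\qquad
\Lambda_m=\ln\frac{Q_m}{\theta},\qquad\text{and let}\qquad
v=\max_m\frac{\Lambda_m}{\bar\tau_m}.
\end{equation}
We call $v$ the \emph{learning speed} of the network. It is positive exactly when the reachable clients hold a share larger than $\theta$.

For $\Lambda_m>0$, \emph{scheme $m$} is the following. In each global epoch the server draws one client $j\le m$ with probability $q_j/Q_m$. The client takes
\[
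E_l=\max\{1,\lfloor\Lambda_m/5\rfloor\}
\]
gradient steps on $f_j$ from the current model, and the server adopts the result. The step size is $1/(\lambda L)$ if $E_l=1$ and $1/(2L)$ otherwise.

\subsection{Results on $T_\epsilon$}

\begin{theorem}\label{upper}
After $G$ global epochs, which take expected time $G\bar\tau_m$, scheme $m$ satisfies
\[
\mathbb E f(x)-f^*\le\Delta\exp\Big(-\frac{G\Lambda_m}{20\kappa}\Big).
\]
Consequently, if $v>0$ and $\ln(1/\theta)\le\kappa\ln(8\Delta/\epsilon)$, then $T_\epsilon\le168\,\kappa v^{-1}\ln(8\Delta/\epsilon)$.
\end{theorem}

The proof is in Appendix~\ref{pupper}. The main result is the converse.

\begin{theorem}\label{lower}
Let $\kappa\ge C\lambda^2$ and $\epsilon<\Delta$. If the reachable clients hold a share of at most $\theta$, then $T_\epsilon=\infty$. Otherwise put $s_0=\min\{1,v\tau_1\}$, and suppose that
\begin{equation}\label{many}
\max_jq_j\le c\,\theta s_0^2/\kappa .
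\end{equation}
Then
\[
T_\epsilon\ge\frac{c\,\kappa}{\lambda^2v}\ln\frac{c\Delta}{\lambda\epsilon}.
\]
\end{theorem}

The proof is in Appendices~\ref{pchain}--\ref{plower}. The two theorems combine as follows.

\begin{corollary}\label{main}
Let $1<\lambda\le2$, $\kappa\ge C$, $\epsilon\le c\Delta$, $v>0$ and $\ln(1/\theta)\le\kappa\ln(\Delta/\epsilon)$. Under (\ref{many}),
\[
T_\epsilon=\Theta\Big(\frac{\kappa}{v}\ln\frac\Delta\epsilon\Big),
\]
with absolute constants.
\end{corollary}

Centralized training needs about $\kappa\ln(\Delta/\epsilon)$ gradient steps. One exchange with a client drawn from the $m$ fastest is worth about $\Lambda_m$ such steps and takes mean time $\bar\tau_m$. This worth is a small fraction of a step when $Q_m$ barely exceeds $\theta$, and many steps when $Q_m\gg\theta$. Theorem~\ref{lower} shows that combining clients on different time scales gains at most a constant over the best single ratio.

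\begin{remark}
Condition (\ref{many}) holds for any fixed latency distribution with $\tau_1>0$ and $v>0$ once the data are spread over enough clients. Some such condition is necessary. If $q_j>\theta$ for one client, the one-step argument of Appendix~\ref{pupper} shows that this client can minimize $f$ alone, so $T_\epsilon\le\tau_j$.
\end{remark}

\section{Design principle for FL}

\subsection{Admission and local epochs}

The server should admit the $m$ fastest clients, where $m$ attains the maximum in (\ref{speed}). This choice and the resulting $E_l$ depend only on $\lambda$, the shares and the latencies.

With equal latencies, $\Lambda_N=\ln\frac{\lambda}{\lambda-1}$. The useful number of local epochs is therefore logarithmic in $1/(\lambda-1)$, and no protocol saves a power of $\lambda-1$ in rounds over the class studied here. This differs from the rule $E_l^*\propto(\lambda-1)^{-1/2}$ of \cite{wan}. The derivation of that rule also applies the diversity bound to gradients accumulated along different local trajectories. Definition~\ref{div} only compares gradients at a common point.

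\subsection{Bandwidth, energy and computation}

In the OFDMA model of \cite{wan}, a job for client $j$ with bandwidth $a_jB$ takes time $T_d+z_m/(a_jBr_j^0)$ and energy $p_j^0z_m/r_j^0$. Here $T_d$ is the download time, $z_m$ is the model size, and $r_j^0$ and $p_j^0$ are the rate and power per unit bandwidth. Let the cost of a run be its duration plus $l_0$ times the energy of all its jobs. Define
\[
c_j=T_d+\frac{z_m}{Br_j^0}+l_0\frac{p_j^0z_m}{r_j^0}.
\]

\begin{theorem}\label{design}
\begin{enumerate}
\item Let $v_c$ be the learning speed for the latencies $c_j$, and assume the conditions of Corollary~\ref{main} for them. The minimax cost over all protocols and all time-varying bandwidth allocations is $\Theta(\kappa v_c^{-1}\ln(\Delta/\epsilon))$. It is attained with $K=1$ client on the whole band.
\item Under the conditions of Corollary~\ref{main}, suppose that each gradient evaluation takes an additional time $t_n\le\tau_1$. Then $T_\epsilon=\Theta(\kappa(v^{-1}+t_n)\ln(\Delta/\epsilon))$.
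\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pdesign}.

\section{Examples}

The conditions of Corollary~\ref{main} are assumed whenever $v>0$.

\subsection{Persistent packet loss}

Let a share $\gamma$ of the data be in outage, and let all other clients have latency $1$. Then $T_\epsilon=\infty$ for $\gamma\lambda\ge1$. For $\gamma\lambda<1$,
\[
T_\epsilon=\Theta\left(\frac{\kappa\ln(\Delta/\epsilon)}{\ln\big(1+\frac{1-\gamma\lambda}{\lambda-1}\big)}\right).
\]
Near the threshold the slowdown is of order $(\lambda-1)/(1-\gamma\lambda)$. Independent losses can be offset by a factor $1/(1-\gamma)$ more transmissions. Persistent losses cannot be offset by any choice of $K$ or $E_l$.

\subsection{A cell with path loss}

Let clients be uniform in a disc, with path-loss exponent $4$ and low signal-to-noise ratio. Model the latency at population quantile $u$ as $T_d+\tau_{\rm edge}u^2$. If $0<T_d\le\tau_{\rm edge}\theta^2$, then $1/v=\Theta(\tau_{\rm edge}\theta^2)$. It is order-optimal to admit a disc of relative radius $\Theta(\sqrt{\lambda-1})$ and to use $E_l=1$. Similar data are here worth a polynomial factor through admission.

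\subsection{The price of a fixed deadline}

Let $\lambda=2$ and let $\eta$ be small. Let a share $1/2-\eta$ have latency $\eta$, a share $2\eta$ have latency $1$, and the rest be in outage. Admitting all reachable clients gives $v\ge c$.

Now consider rounds of a fixed length in which late replies are discarded. A length below $1$ reaches too little data to converge. A length of at least $1$ gives effective speed at most $\ln(1+2\eta)$. Every such protocol therefore loses a factor $\Omega(1/\eta)$.

\section{Conclusion}

Under bounded gradient diversity, a wireless network affects the minimax training time through the single number $v$. A threshold admission rule attains it. Two cases are not settled here. For large $\lambda$ the bounds differ by a factor of order $\lambda^2$. Also, Theorem~\ref{upper} uses exact local gradients. With sampling noise the converse remains valid, but parallel clients also reduce variance, so $K=1$ need not be optimal.

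\appendices

\section{Preparations}

\begin{lemma}\label{equiv}
Let $g=\sum_jq_jg_j$. Then $\sum_jq_j\|g_j\|^2\le\lambda\|g\|^2$ if and only if some vector $h$ satisfies
\[
\sum_jq_j\|g_j-h\|^2\le\theta\|h\|^2 .
\]
In that case $h=\lambda g$ satisfies it.
\end{lemma}

\textbf{Proof: } Expanding the squares gives
\[
\sum_jq_j\|g_j-h\|^2-\theta\|h\|^2=\sum_jq_j\|g_j\|^2-\lambda\|g\|^2+\|h-\lambda g\|^2/\lambda .
\]
Both claims follow. \hfill$\square$

\begin{lemma}\label{profile}
If $v>0$, then $\sum_jq_j(1-2v\tau_j)_+\le(1-s_0)\theta$ and $\sum_jq_je^{-2v\tau_j}\le2\theta$.
\end{lemma}

\textbf{Proof: } By (\ref{speed}), $Q_m\le\theta e^{v\bar\tau_m}$ for all $m$. The sum $\sum_jq_j(1-v\tau_j)_+$ is either zero or equal to $Q_m(1-v\bar\tau_m)$ for some $m$, so it is at most $\theta$. The first claim follows from
\[
(1-2v\tau_j)_+\le(1-v\tau_j)_+^2\le(1-s_0)(1-v\tau_j)_+ .
\]
The share $U(t)$ of clients with latency at most $t$ satisfies $U(t)\le\theta e^{vt}$. The second sum equals $\int_0^\infty2ve^{-2vt}U(t)\,dt$, which is at most $2\theta$. \hfill$\square$

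\section{Proof of Theorem \ref{upper}}\label{pupper}

Write $\Lambda=\Lambda_m$ and consider one epoch starting at $x$.

\emph{Case $\Lambda<10$.} Here $E_l=1$. Put $h=\lambda\nabla f(x)$ and $g_j=\nabla f_j(x)$. Lemma~\ref{equiv} gives $\mathbb E\|g_j-h\|^2\le e^{-\Lambda}\|h\|^2$. By smoothness,
\[
f\Big(x-\frac{g_j}{\lambda L}\Big)\le f(x)-\frac{\|h\|^2-\|g_j-h\|^2}{2\lambda^2L}.
\]
By Assumption~\ref{pl}, the expected gap is multiplied by at most $1-(1-e^{-\Lambda})/\kappa\le1-\Lambda/(11\kappa)$.

\emph{Case $\Lambda\ge10$.} Here $\lambda\le2$. At every fixed point, $\mathbb E\|\nabla f_j-\nabla f\|^2\le\delta^2\|\nabla f\|^2$ with $\delta^2=(\lambda-1)/Q_m\le2e^{-\Lambda}$. Hence $\delta\,3^{E_l}\le1/4$.

Let $\eta=1/(2L)$. Let $x_k$ and $x_k^j$ be the gradient iterates of $f$ and $f_j$ from $x$. Put $g_k=\|\nabla f(x_k)\|$ and $e_k=(\mathbb E\|x_k^j-x_k\|^2)^{1/2}$. Smoothness gives
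\[
\tfrac12g_k\le g_{k+1}\le\tfrac32g_k,\qquad
e_{k+1}\le\tfrac32e_k+\eta\delta g_k,\qquad
f(x_{k+1})\le f(x_k)-\tfrac34\eta g_k^2 .
\]
Thus $e_{E_l}\le\frac12\eta\delta3^{E_l}g_{E_l-1}\le\eta g_{E_l-1}/8$, and
\[
\mathbb Ef(x^j_{E_l})\le f(x_{E_l})+g_{E_l}e_{E_l}+\tfrac L2e_{E_l}^2\le f(x_{E_l-1})-\tfrac\eta2g_{E_l-1}^2 .
\]
The expected gap is therefore multiplied by at most $(1-1/(2\kappa))^{E_l}$. Since $E_l\ge\Lambda/10$, the first claim follows.

For the second claim, take the maximizing $m$ and $G=\lceil20\kappa\ln(8\Delta/\epsilon)/\Lambda\rceil\le21\kappa\ln(8\Delta/\epsilon)/\Lambda$. By Markov's inequality, the gap exceeds $\epsilon$ with probability at most $1/8$. The time exceeds $8G\bar\tau_m$ with probability at most $1/8$. \hfill$\square$

\section{Lemma \ref{chain}: a chain with many resolutions}\label{pchain}

We build a reference function $F$, and then client losses whose gradients are close to $\nabla F$ in the sense of Lemma~\ref{equiv}. Minimizing $F$ requires finding hidden directions in order, and $\nabla F$ reveals about $n$ of them at a time. A fast client will reveal only $\ell\ll n$ of them. A slow client will see a slightly tilted chain that ends in a trap of its own.

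\subsection{Sites and scores}

Fix a power of two $n\ge2^{12}$, a real $\kappa_0\ge8$, a multiple $M$ of $2n$, and an integer $D>N$. The integers $1,\dots,M$ are \emph{sites}, and intervals below consist of integers. Put
\[
\omega_i=e^{-i/(n\kappa_0)},\qquad\omega(I)=\sum_{i\in I}\omega_i .
\]
Weights of sites at distance at most $4n$ differ by a factor less than $2$.

Each site $i>n$ has a variable $x_i\in\mathbb R^D$ and an orthonormal frame $Z_i=(u_i,u_i^1,\dots,u_i^N)$. Write $z_i=x_i/\sqrt{\omega_i}$. Let $x^*$ be the point with $z_i=u_i$ for all $i$.

Fix a nondecreasing $C^\infty$ function $\varphi$ that equals $0$ on $(-\infty,-15]$ and $300$ on $[2,\infty)$, has $\varphi'>0$ in between, and satisfies $\varphi(1/4)=1$ and $\varphi(3/4)=200$. The \emph{score} of site $i$ is
\[
y_i=\varphi\big(2\langle u_i,z_i\rangle-\|z_i\|^2\big)=\varphi\big(1-\|z_i-u_i\|^2\big),
\]
with $y_i=\varphi(1)$ for $i\le n$. Site $i$ is \emph{complete} if $i\le n$ or $\|z_i-u_i\|\le1/2$. A complete site has $y_i\ge200$.

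Let $W(x)=\frac12\sum_{i>n}\omega_i(\|z_i\|-1)_+^2$. Put
\[
a_i=-\nabla_{z_i}y_i=2\varphi'\big(1-\|z_i-u_i\|^2\big)(z_i-u_i),\qquad b_i=(\|z_i\|-1)_+\,z_i/\|z_i\| .
\]
Then
\begin{equation}\label{site}
\langle a_i,b_i\rangle\ge0,\qquad\|a_i\|\le C,\qquad\|a_i+b_i\|\ge c\|z_i-u_i\| .
\end{equation}
For the last bound, use $\varphi'\ge c$ on $[-8,1]$ when $\|z_i-u_i\|\le3$, and $\|b_i\|\ge\|z_i-u_i\|-2$ otherwise.

\subsection{Smoothed maxima}

A \emph{grid} is a set $\G\subseteq[0,M]$ containing $0$ and $M$. Define
\[
S_\alpha(k)=\sum_{i\le k}\omega_i(y_i-\alpha),\qquad
\Psi_{\G,\alpha_0}(y)=\int_{\alpha_0}^{\alpha_0+1}\max_{k\in\G}S_\alpha(k)\,d\alpha .
\]
Let $k_\G(\alpha)$ be the largest maximizer. It is nonincreasing in $\alpha$.

Let $\mathcal C$ be the convex set of nonincreasing sequences in $[0,1]^M$ that are constant on each interval $(k,k']$ between consecutive grid points. Then
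\begin{equation}\label{iso}
\Psi_{\G,\alpha_0}(y)=\max_{\xi\in\mathcal C}\sum_i\omega_i\big[\xi_i(y_i-\alpha_0)-\xi_i^2/2\big].
\end{equation}
Indeed, the sum equals $\int_0^1S_{\alpha_0+s}(\#\{i:\xi_i>s\})\,ds$. It is maximized when $\xi_i$ is the length of $\{s\in[0,1]:k_\G(\alpha_0+s)\ge i\}$.

This maximizer is the projection of $y-\alpha_0$ onto $\mathcal C$ in the $\omega$-weighted norm. It is therefore $1$-Lipschitz in $y$ for that norm, and $\partial\Psi_{\G,\alpha_0}/\partial y_i=\omega_i\xi_i$. We call $\xi_i$ the \emph{multiplier}. It satisfies
\begin{equation}\label{mult}
\xi_i=1\ \text{ for }i\le k_\G(\alpha_0+1),\qquad\xi_i=0\ \text{ for }i>k_\G(\alpha_0).
\end{equation}

Let $\G_*=[0,M]$. For a power of two $\ell\in[2,n]$ and $o\in\{0,1\}$, let $\G_{\ell,o}$ consist of $0$, $M$ and the points of $o\ell+2\ell\mathbb Z$ between them. Define
\[
P=W-\Psi_{\G_*,2}(y)-\Psi_{\G_{n,1},2}(y),\qquad
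F_{\ell,o}=P-\Psi_{\G_{\ell,o},10}(y),\qquad F=F_{n,0}.
\]
The gradient of each of these functions at site $i$ is $\sqrt{\omega_i}\,(b_i+\xi_ia_i)$, where $\xi_i\in[0,3]$ is the sum of its multipliers. By (\ref{site}), the inner product of two such gradients is nonnegative site by site and nondecreasing in the multipliers.

Define the \emph{front} $k_0=k_{\G_*}(3)\ge n$, and put $\sigma_\ell=\min\{\ell,M-k_0\}\,\omega_{k_0}$. The multiplier of $P$ is at least $1$ on $[1,k_0]$, and
\begin{equation}\label{front}
\sum_{i\in(k_0,k]}\omega_iy_i<3\,\omega((k_0,k])\qquad\text{for all }k>k_0 .
\end{equation}

\begin{lemma}\label{chain}
The functions $P$ and $F_{\ell,o}$ are $C$-smooth. At every $x$:
\begin{enumerate}
\item[(a)] $\|\nabla F_{\ell,o}\|^2\le C(\|\nabla P\|^2+\sigma_\ell)$.
\item[(b)] $\sum_o\langle\nabla F_{\ell,o},\nabla F\rangle\ge\|\nabla P\|^2+c\sigma_\ell$, and $\|\nabla F\|^2\ge\max\{\|\nabla P\|^2,c\sigma_n\}$.
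\item[(c)] $\|x-x^*\|^2\le C\kappa_0\|\nabla F\|^2$.
\item[(d)] On each interval $(2rn,(2r+1)n]$ with $r\ge1$, the multiplier of $F$ is at most twice that of $P$.
\end{enumerate}
\end{lemma}

\textbf{Proof: } Each $y_i$ depends only on $z_i$ and has bounded first and second derivatives. The multipliers are bounded, and they are Lipschitz in the weighted norm. This gives smoothness.

(a) Let $k'\le k_0+2\ell$ be the first point of $\G_{\ell,o}$ with $k'\ge k_0$. For a grid point $k\ge k_0+4\ell$ we have $\omega((k_0,k])\le3\omega((k',k])$. By (\ref{front}) and $y\ge0$, it follows that $S_{10}(k)<S_{10}(k')$. So the multiplier of $\Psi_{\G_{\ell,o},10}$ vanishes beyond $k_0+4\ell$. The sites in $[1,k_0]$ contribute at most $\|\nabla P\|^2$ to the squared gradient of this term. The other sites contribute at most $C\sigma_\ell$.

(b) Both inner products and $\|\nabla F\|^2$ are at least $\|\nabla P\|^2$. It remains to show that one inner product, and also $\|\nabla F\|^2$, is at least $c\sigma_\ell$. We may assume $k_0<M$.

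Let $\Omega$ be the weight of the incomplete sites in $[1,k_0]$. By (\ref{site}), $\|\nabla P\|^2\ge c\Omega$. We may thus assume $\Omega<\ell\omega_{k_0}/4$.

For $\ell'\in\{\ell,n\}$, choose a multiple $k^-$ of $\ell'$ in $[k_0-3\ell'/2,\,k_0-\ell'/2]$. It is nonnegative because $k_0\ge n$. Let $\G$ be the grid $\G_{\ell',o}$ with $k^-\in o\ell'+2\ell'\mathbb Z$. Its next point $k^+$ satisfies
\[
\min\{k_0+\ell'/2,M\}\le k^+\le k_0+3\ell'/2 .
\]
For a grid point $k\le k^-$, put $A=\omega((k,k_0])\ge\ell'\omega_{k_0}/2$. The complete sites of $(k,k_0]$ weigh at least $A/2$, and $\omega((k,k^+])\le4A$. Hence
\[
S_{11}(k^+)-S_{11}(k)\ge100A-44A>0,
\]
so $k_\G(3)\ge k_\G(11)\ge k^+$.

Both $\G_{n,0}$ and $\G_{n,1}$ occur in $F$. By (\ref{mult}), $F$ and one of the two functions $F_{\ell,o}$ have multiplier at least $1$ on $J=(k_0,\min\{k_0+\ell/2,M\}]$. By (\ref{front}), incomplete sites carry at least half of $\omega(J)\ge\sigma_\ell/4$. Now apply (\ref{site}).

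(c) By (\ref{site}), the sites up to $k_0$ contribute at most $C\|\nabla P\|^2$. For the others, use $\|z_i-u_i\|\le\|b_i\|+2$, $\sum_i\omega_i\|b_i\|^2\le\|\nabla P\|^2$ and $\omega((k_0,M])\le\kappa_0\sigma_n$. Then apply (b).

(d) Suppose that $\Psi_{\G_{n,0},10}$ has a positive multiplier at a site $i$ of this interval. Then $k'':=k_{\G_{n,0}}(10)\ge(2r+2)n$. Put $k^+=\min\{k''+n,M\}\in\G_{n,1}$.

Given $k\in\G_{n,1}$ with $k<i$, let $k'\le2rn$ be the first point of $\G_{n,0}$ with $k'\ge k$. The weighted mean score on $(k',k'']$ is at least $10$. This interval has at least $2n$ sites, and $(k,k^+]$ extends it by at most $n$ sites on each side. So $\omega((k,k^+])\le3\omega((k',k''])$, which gives $S_3(k^+)>S_3(k)$. Therefore $k_{\G_{n,1}}(3)\ge i$, and the multiplier of $P$ at $i$ is at least $1$. \hfill$\square$

\section{Lemma \ref{fast}: fast clients}

Define the set of \emph{hard} sites by
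\[
H=\bigcup_{r\ \mathrm{odd}}\big(rn,\ rn+2^{-10}n\big].
\]
Site $i$ is \emph{untouched} for client $j$ if either $\|z_i\|>6$, or both $|\langle u_i,z_i\rangle|$ and $|\langle u_i^j,z_i\rangle|$ are less than $1/100$. An untouched site has $y_i\le1$.

\begin{lemma}\label{fast}
There are absolute constants $c_*,c_0\in(0,1/2]$ such that
\begin{equation}\label{fasterr}
\frac12\sum_o\|c_*\nabla F_{\ell,o}-\nabla F\|^2\le\Big(1-\frac{c_0\ell}n\Big)\big(\|\nabla F\|^2-c_0\|\nabla P\|^2\big).
\end{equation}
Moreover, let $k\in H\cap\G_{\ell,o}$. On the open set where all sites beyond $k$ are untouched, $F_{\ell,o}$ equals a function determined by $(Z_i)_{i\le k}$.
\end{lemma}

\textbf{Proof: } Expand the squares and use Lemma~\ref{chain}(a),(b). For small $c_*$, the left side of (\ref{fasterr}) is at most $\|\nabla F\|^2-c(\|\nabla P\|^2+\sigma_\ell)$. Since $(\ell/n)\sigma_n\le\sigma_\ell$, part (a) also gives
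\[
(\ell/n)\|\nabla F\|^2\le C(\|\nabla P\|^2+\sigma_\ell).
\]
This proves (\ref{fasterr}) for small $c_0$.

Now suppose that all scores beyond $k$ are at most $1$. For $\alpha\ge2$, the sum $S_\alpha$ decreases beyond $k$. So its maxima on $\G_*$ and $\G_{\ell,o}$ are attained in $[0,k]$. Let $rn$ be the odd multiple of $n$ just below $k$. Any $k'\in\G_{n,1}$ beyond $k$ is at least $(r+1)n$, so
\[
S_\alpha(k')-S_\alpha(rn)\le n\omega_{rn}\big[300\cdot2^{-10}-(1-2^{-10})/2\big]<0 .
\]
Thus the maximum on $\G_{n,1}$ is also attained in $[0,k]$. Setting all scores beyond $k$ to zero therefore leaves $F_{\ell,o}$ unchanged. \hfill$\square$

\section{Lemma \ref{slow}: slow clients}

Fix a client $j$ and an even integer $\nu\ge2$ such that $\nu n$ divides $M$. Cut $(\nu n,M]$ into \emph{segments} of $\nu n$ sites. Cut each segment into \emph{levels} $r=1,\dots,\nu$ of $n$ sites. Put $\delta_r=2^{r-\nu}$.

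Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac18,\frac18]$ and vanishes outside $[-\frac14,\frac14]$. For a site $i$ on level $r$, put $s_i=\langle u_i,z_i\rangle$ and $\beta_i=\langle u_i^j,z_i\rangle$. Define
\[
\tilde y_i=\varphi\big(2\langle u_i+\delta_ru_i^j,z_i\rangle-\|z_i\|^2\big),\qquad
d_i=\chi(\beta_i/\delta_r-s_i)\,(\tilde y_i-y_i).
\]
Both $y_i$ and $\tilde y_i$ vanish for $\|z_i\|\ge6$, so $|\beta_i|\le7\delta_r$ on the support of $d_i$. There, the value, gradient and Hessian of $\tilde y_i-y_i$ are $O(\delta_r^2)$, $O(\delta_r)$ and $O(1)$. The product rule gives
\begin{equation}\label{dbound}
|d_i|\le C\delta_r^2,\qquad\|\nabla_{z_i}d_i\|\le C\delta_r,\qquad\|\nabla^2_{z_i}d_i\|\le C .
\end{equation}

Fix a smooth nondecreasing $\Gamma$ that equals $0$ on $[0,\frac12]$ and $1$ on $[1,\infty)$. For a segment $I$, let $I_r$ be its level $r$. Let $I_{\nu+1}$ be the first level of the next segment, if there is one. For $2\le r\le\nu+1$, define the \emph{gates}
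\[
\Gamma_{I,r}=\Gamma\Big(\rho_{I,r}^{-2}\sum_{i\in I}\omega_i\beta_i^2\Big),\qquad
\rho_{I,r}^2=10^{-6}\,\delta_r^2\,\omega(I_r).
\]
Let $I^-$ be the previous segment, with $\Gamma_{I^-,\nu+1}=0$ if there is none. The scores of client $j$ are $\hat y_i=y_i$ for $i\le\nu n$, and
\[
\hat y_i=\begin{cases}
(1-\Gamma_{I^-,\nu+1})(y_i+d_i),& i\in I_1,\\
y_i+\Gamma_{I,r}\,d_i,& i\in I_r,\ 2\le r\le\nu .
\end{cases}
\]
On the segments, $0\le\hat y_i\le\max\{y_i,\tilde y_i\}$. Let $F^j$ be $F$ with $y$ replaced by $\hat y$.

The first level is always tilted. Following one tilted level opens the gate to a tilt twice as large, and the last gate erases the continuation of the chain.

A site on level $r$ is \emph{on track} if $\|z_i\|>6$ or $|\beta_i-\delta_rs_i|<\delta_r/100$. Let $\Pi_j$ be the orthogonal projection onto the directions $u_i^j$, $i>n$.

\begin{lemma}\label{slow}
\begin{enumerate}
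\item[(a)] $F^j$ is $C$-smooth.
\item[(b)] $\|\nabla F^j(x)-\nabla F(x)\|\le3\delta_1\|\nabla P(x)\|+C\|\Pi_jx\|$.
\item[(c)] Let $I$ be a segment. On the open set where all sites of $I$ are on track and all later sites are untouched, $F^j$ equals a function determined by the frames before $I$ and the vectors $u_i+\delta_ru_i^j$, $i\in I$.
\end{enumerate}
\end{lemma}

\textbf{Proof: } (a) Consecutive values of $\rho_{I,r}^2$ have ratio greater than $2$. So near any point, at most one gate of each segment is non-constant. Write $\rho=\rho_{I,r}$ for that gate. Its gradient and Hessian are bounded by $C/\rho$ and $C/\rho^2$.

The gate multiplies terms $d_i^\circ$, $i\in I_r$, where $d_i^\circ=d_i$ for $r\le\nu$ and $d_i^\circ=-(y_i+d_i)$ for $r=\nu+1$. These satisfy (\ref{dbound}) in both cases. So the weighted norm of $d^\circ$ is at most $C\rho$. For fixed $\xi_i\in[0,3]$, the function $A=\sum_{i\in I_r}\omega_i\xi_id_i^\circ$ has $|A|\le C\rho^2$ and $\|\nabla A\|\le C\rho$.

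Consider the Jacobian of $\hat y$, as a map into the weighted norm, and the matrix $\sum_i\omega_i\xi_i\nabla^2\hat y_i$. By the preceding bounds, every term containing a derivative of a gate is bounded by $C$. Each such term involves at most two adjacent segments. The remaining terms are block diagonal with bounded blocks. Hence both operators are bounded by $C$. Since the multipliers are bounded and Lipschitz in $\hat y$, part (a) follows.

(b) Near $x'=x-\Pi_jx$ all gates vanish, and $\hat y(x')=y(x')$. The two gradients at $x'$ therefore differ only on first levels, through
\[
\nabla_{z_i}d_i=2\delta_1\chi(-s_i)\,\varphi'\big(1-\|z_i-u_i\|^2\big)u_i^j .
\]
If this is nonzero, then $|s_i|\le1/4$ and $\|z_i-u_i\|\ge3/4$. Thus $\|\nabla_{z_i}d_i\|\le\frac43\delta_1\|a_i\|$. By Lemma~\ref{chain}(d), the gradients differ by at most $3\delta_1\|\nabla P(x')\|$. Smoothness of $F^j$, $F$ and $P$ transfers the bound to $x$.

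(c) Define $y^\circ$ as follows. Before $I$ it equals $\hat y$. On $I$ it equals $\tilde y$, multiplied on $I_1$ by $1-\Gamma_{I^-,\nu+1}$. After $I$ it is zero. It depends only on the stated data. We show that the three smoothed maxima in $F$ take the same values at $\hat y$ and at $y^\circ$. Note that $\max\{y_i,\tilde y_i\}\le1$ after $I$.

Suppose first that all gates of $I$ equal $1$. Then $\hat y=y^\circ$ up to the end of $I_{\nu+1}$, or everywhere if $I$ is the last segment. Each of the three grids has a point at the end of $I$ or of $I_{\nu+1}$. For both score vectors, $S_\alpha$ decreases after $I$ when $\alpha\ge2$. So the maxima agree.

Otherwise, let $r$ be the least index with $\Gamma_{I,r}<1$. Then $\hat y=y^\circ$ before $I_r$, and $\sum_{i\in I}\omega_i\beta_i^2<\rho_{I,r}^2$. Call a site in $I_{r-1}$ or later \emph{active} if $\max\{y_i,\tilde y_i\}>1$.

An active site lies in $I$, say on level $r'\ge r-1$. It has $\|z_i\|<6$ and $\max\{s_i,s_i+\delta_{r'}\beta_i\}>1/8$. Since it is on track, $s_i>1/20$, and so $\beta_i\ge\delta_{r'}/25\ge\delta_r/50$. The active sites therefore weigh at most $\omega(I_r)/400$.

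Write $I_{r-1}=(k,k+n]$. For each of the three grids, let $k'=k$ if $k$ is a grid point, and $k'=k+n$ otherwise. In both cases $k'$ is a grid point. For every grid point $k''>k+n$, every $\alpha\ge2$ and either score vector,
\[
S_\alpha(k'')-S_\alpha(k')\le\tfrac{300}{400}\,\omega(I_r)-\omega((k',k''])<0 .
\]
So all maxima are attained before $I_r$, where the two vectors agree. \hfill$\square$

\section{Proof of Theorem \ref{lower}}\label{plower}

\subsection{Too little reachable data}

Let the share in outage be $\gamma\ge1/\lambda$. Give the reachable clients the zero loss. Give the others $\frac L2\|x-x^*\|^2$, with $\gamma L\|x^*\|^2/2=\Delta$. The diversity is $1/\gamma\le\lambda$, and the PL constant is $\gamma L\ge\mu$. No protocol can distinguish $x^*$ from $-x^*$, and every output has gap at least $\Delta$ for one of them. Hence $T_\epsilon=\infty$.

From now on $v>0$. Fix a protocol and a time horizon $t^*$.

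\subsection{Assigning the losses}

Let $n$ be the least power of two with $n\ge2^{12}/s_0$. Let $\kappa_0=\kappa/(C_0\lambda^2)\ge8$, where the absolute constant $C_0\ge1$ is fixed below.

Call client $j$ \emph{fast} if $2v\tau_j\le2^{-12}c_0$. For such a client, let $\ell_j$ be the power of two with
\[
2v\tau_j\le c_0\ell_j/n<4v\tau_j .
\]
Then $2\le\ell_j\le2^{-11}n$. Split the fast clients with a given $\ell_j$ into two groups $o=0,1$ whose shares differ by at most $q_{\max}=\max_jq_j$. Set $f_j=c_*F_{\ell_j,o}$ in group $o$.

All other clients are \emph{slow}. Fix an absolute $\nu_0\ge2$ with $144\cdot4^{-\nu_0}\le c_0$. A slow client of finite latency receives $f_j=F^j$, where $\nu=\nu_j$ is the least even integer not below $\nu_0+2v\tau_j$. Its first tilt satisfies $\delta_1^2\le4^{1-\nu_0}e^{-2v\tau_j}$. A client in outage receives $f_j=F$.

Take $M$ to be a sufficiently large common multiple of $2n$ and all $\nu_jn$. No constant depends on $M$.

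\subsection{Gradient diversity}

The ranges of the $\Pi_j$ are orthogonal to each other and to $x^*$. By Lemma~\ref{chain}(c),
\[
\sum_j\|\Pi_jx\|^2\le\|x-x^*\|^2\le C\kappa\|\nabla F\|^2 .
\]
Lemmas~\ref{profile} and \ref{slow}(b) then give
\[
\sum_{\rm slow}q_j\|\nabla f_j-\nabla F\|^2\le c_0\theta\|\nabla P\|^2+C\kappa q_{\max}\|\nabla F\|^2 .
\]

There are at most $\log_2n\le C/s_0$ values of $\ell_j$. By Lemma~\ref{chain}, each fast client has squared error at most $C\|\nabla F\|^2$, which bounds the effect of unequal groups. By (\ref{fasterr}) and Lemma~\ref{profile},
\[
\sum_{\rm fast}q_j\|\nabla f_j-\nabla F\|^2\le(1-s_0)\theta\big(\|\nabla F\|^2-c_0\|\nabla P\|^2\big)+\frac{Cq_{\max}}{s_0}\|\nabla F\|^2 .
\]
Add the two bounds, and use $c_0\|\nabla P\|^2\le\frac12\|\nabla F\|^2$ and (\ref{many}):
\begin{equation}\label{budget}
\sum_jq_j\|\nabla f_j-\nabla F\|^2\le\Big(\theta-\frac{s_0\theta}2+\frac{C\kappa q_{\max}}{s_0}\Big)\|\nabla F\|^2\le\theta\|\nabla F\|^2 .
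\end{equation}
By Lemma~\ref{equiv}, the diversity is at most $\lambda$.

\subsection{The PL condition and the gap}

By (\ref{budget}) and Jensen's inequality,
\begin{equation}\label{angle}
\langle\nabla f,\nabla F\rangle\ge(1-\sqrt\theta)\|\nabla F\|^2\ge\|\nabla F\|^2/(2\lambda).
\end{equation}
The point $x^*$ minimizes $W$ and maximizes every score, so it minimizes $F$. Along the gradient flow of $F$, the integral of $\|\nabla F\|^2$ is finite. By Lemma~\ref{chain}(c), the flow therefore tends to $x^*$ along a subsequence. Integrating (\ref{angle}) along it yields
\begin{equation}\label{gap}
f(x)-f(x^*)\ge\frac{F(x)-F(x^*)}{2\lambda}.
\end{equation}
In particular $f^*=f(x^*)$. Smoothness, Lemma~\ref{chain}(c) and (\ref{angle}) give
\[
f(x)-f^*\le C\|x-x^*\|^2\le C\kappa_0\lambda^2\|\nabla f(x)\|^2 .
\]
All $f_j$ are $L_0$-smooth for an absolute $L_0$. We fix $C_0$ so that the condition number is at most $\kappa$. We also have $f(0)-f^*\le C\|x^*\|^2\le Cn\kappa_0$.

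Suppose that $y_i\le1$ for all $i>k$, where $k\le M-2n\kappa_0$. Every term of $F$ is minimized at $x^*$, and the term with grid $\G_*$ alone gives $F(x)-F(x^*)\ge\omega((k,M])$. By (\ref{gap}),
\begin{equation}\label{left}
f(x)-f^*\ge\frac{c\,n\kappa_0}\lambda\,e^{-k/(n\kappa_0)} .
\end{equation}

\subsection{The speed of information}

We first define how far one job can reach. For a fast client in group $o$, let $R_j(k)$ be the first point of $H\cap\G_{\ell_j,o}$ that is at least $k$. The interval $(k,R_j(k)]$ contains at most $4\ell_j$ hard sites. For a slow client, let $I_j(k)$ be its first segment lying beyond $k$, and let $R_j(k)$ be the end of that segment. Then $R_j(k)-k\le2\nu_jn$.

In both cases $(k,R_j(k)]$ contains at most $C_1nv\tau_j$ hard sites, for an absolute $C_1$. Let $k(t)$ be the largest $k$ with $|H\cap[1,k]|\le C_1nvt$. Then
\begin{equation}\label{cone}
R_j(k(t))\le k(t+\tau_j),\qquad n\le k(t)\le Cn(1+vt).
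\end{equation}
We take $M\ge k(t^*)+2n\kappa_0$, and we ignore jobs whose replies arrive after $t^*$.

Draw the frames $Z_i$ independently and uniformly. Consider an \emph{ideal execution}, defined as follows. Queries in a job sent at time $t$ to a fast client are answered from the function in Lemma~\ref{fast} with $k=R_j(k(t))$. For a slow client they are answered from the function in Lemma~\ref{slow}(c) with $I=I_j(k(t))$.

By (\ref{cone}) and induction over the jobs, the server's history up to time $t$ in this execution depends only on the random coins and $(Z_i)_{i\le k(t)}$. The queries of client $j$ in jobs with $k(t)\le k$ depend only on the coins and on the data named in the relevant lemma for the value $k$. This includes the client's memory, because those data increase with $k$.

Condition on these data. Each $u_i$ and $u_i^j$ with $i>R_j(k)$ is then uniform on the unit sphere. For a slow client and $i\in I_j(k)$, the vector
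\[
(u_i^j-\delta_ru_i)/\sqrt{1+\delta_r^2}
\]
is uniform on the unit sphere orthogonal to $u_i+\delta_ru_i^j$.

A uniform unit vector $u\in\mathbb R^{D'}$ satisfies $\Pr\{|\langle u,z\rangle|\ge a\|z\|\}\le2e^{-D'a^2/2}$ for fixed $z\ne0$ \cite{ball}. The conditions in Lemmas~\ref{fast} and \ref{slow}(c) concern only sites with $\|z_i\|\le6$. Let $\delta_{\min}$ be the smallest tilt, or $1$ if there is none. For a given client, query number, value of $k(t)$ and site, the required condition fails with probability at most $4e^{-cD\delta_{\min}^2}$. The same bound holds for the event that the output has $y_i>1$ at a given site $i>k(t^*)$.

The dimension is $d=(M-n)D$, and there are $e^{o(d)}$ queries. For large $D$, a union bound shows that none of these events occurs, with probability at least $3/4$. On that event every query lies in the open set on which the ideal function equals $f_j$. The real and ideal executions then coincide.

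Hence, for some fixed choice of frames, (\ref{left}) holds at the output with $k=k(t^*)$ and with probability at least $3/4$. Replace each $f_j(x)$ by $(L/L_0)A^2f_j(x/A)$, with $A$ chosen in advance so that the bound $Cn\kappa_0$ on the initial gap becomes $\Delta$. This changes neither the diversity, nor the condition number, nor the argument above. By (\ref{cone}), with probability at least $3/4$,
\[
f(\hat x)-f^*\ge\frac{c\Delta}\lambda\exp\Big(-\frac{C\lambda^2vt^*}\kappa\Big).
\]
A successful protocol must make the right side at most $\epsilon$, which proves the theorem. \hfill$\square$

\section{Proof of Theorem \ref{design}}\label{pdesign}

1) With one client on the whole band, a job costs exactly $c_j$. Theorem~\ref{upper} then gives the upper bound.

For the converse, simulate any OFDMA policy in a network with latencies $c_j$. Whenever the policy issues a job, issue it and stop the simulated clock for $l_0$ times the energy of that job. No client has more than the whole band, so its reply is needed no earlier than $c_j$ after it was sent. The simulation takes time equal to the cost of the policy, and Theorem~\ref{lower} applies.

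2) If $E_l=1$, computation at most doubles the duration of each epoch. Otherwise scheme $m$ takes $GE_l=O(\kappa\ln(\Delta/\epsilon))$ steps in total. This gives the upper bound.

Additional delays cannot help a protocol, so Theorem~\ref{lower} supplies the term $v^{-1}$. For the term $t_n$, give every client the loss $F$. Each of its grids has a point in $[k,k+2n]$. So if all sites beyond $k$ are untouched, $F$ depends only on the frames up to $k+2n$. The argument of Appendix~\ref{plower} then applies with $k(t)=n+2n\lfloor t/t_n\rfloor$, and it gives $T_\epsilon\ge c\,\kappa t_n\ln(\Delta/\epsilon)$. \hfill$\square$

\end{document}
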